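# Robustness Buys Reuse: Sample Bounds for Arbitrary Validation Rules on a Federated Server's Hidden Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Sageflow and related federated learning (FL) schemes test incoming models on a small dataset at the server. The dataset is reused in every round, and adversaries build new models after seeing earlier decisions. We ask how many tests such a dataset can support when it is drawn i.i.d. and hidden from the devices. A test may be any rule that reads $t$ samples and returns one of finitely many ordered verdicts. Suppose that on fresh data its verdict is likely to stay in a correct range even when any $r$ samples are removed.

We show that a deterministic server can run $k$ adaptively chosen tests with $\tilde O(t+tk/(r+1))$ samples. For $16(r+1)\le t$, this is optimal up to logarithms among deterministic servers that evaluate rules only on their own samples. With private randomness, $\tilde O(t+t\sqrt{k/(r+1)})$ samples suffice. For nonlinear statistics with bounded differences and at most $\alpha^{-2}$ inputs, this lowers the cost of accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha^2)$ to $\tilde O(\alpha^{-2}+\sqrt k/\alpha^{3/2})$. Under any such score, $\tilde O(\alpha^{-2})$ samples keep the global model within $\alpha$ of the best model received, whatever the delays and the number of adversaries. Our server takes time exponential in $t$, and we do not show that the randomized bound is tight.

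## 1 Introduction

An FL server must use models that arrive late and reject models that are malicious. Sageflow [1] does both by grouping models by staleness and scoring them on *public data* held at the server. Its experiments suggest that about one device's worth of data is enough for a whole training run. Two issues stand between this observation and a guarantee.

The first is reuse. Each decision reveals something about the server's samples, and later models can exploit it. The convergence bound in [1] contains an adversarial error term, which is argued to be small because harmful models have high loss on the server's data. An adversary that overfits those data breaks this premise.

The second is that many useful tests are not sample averages. Examples are calibration error, the norm of a gradient, the loss after fine-tuning, and the output of a robust estimator. For arbitrary tests on $t$ samples, the known cost of $k$ adaptive uses is $\tilde O(t\sqrt k)$ samples [7, 8].

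**Main contributions.** We show that a test's tolerance to missing samples can be exchanged for reuse. Our server stores pairs of samples and reweights their coordinatewise mixtures to undo what the adversaries have learned. We call this structure a *cascade*. The results below assume i.i.d. server data hidden from the devices, and they place no limit on server computation. The notation $\tilde O$ hides polylogarithmic factors.

- **Upper bounds.** For arbitrary rules with ordered verdicts that tolerate $r$ missing samples, $\tilde O(t+tk/(r+1))$ samples suffice without randomness. With private coins, $\tilde O(t+t\sqrt{k/(r+1)})$ suffice (Theorem 1). The first $r$ reuses therefore cost only polylogarithmic factors.
- **A matching lower bound.** When $16(r+1)\le t$, the first bound is optimal up to logarithms for deterministic black-box servers (Theorem 2).
- **Nonlinear statistics.** For bounded-difference statistics of at most $\alpha^{-2}$ inputs, we improve the differential privacy bound of [6] by a factor $\min\{\sqrt k,\alpha^{-1/2}\}$, up to logarithms (Corollary 1).
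- **Training.** For any bounded-difference score, a dataset polylogarithmically larger than one validation set protects the whole run. If benign updates make progress with bounded delay, the error bound has no term that depends on the adversaries (Theorem 3).

**Related works.** Zeno++ [2] and FLTrust [3] also screen updates with server data. Data reuse in general is the subject of adaptive data analysis [4, 5]. Bassily et al. [6] answer $k$ bounded-difference queries with $\tilde O(\sqrt k/\alpha^2)$ samples. Nissim et al. [13] show that this rate is optimal for mechanisms that guarantee post hoc generalization. A cascade makes no such guarantee: it allows most of its data to be overfitted and corrects the resulting bias.

Feldman and Steinke [7] and Blanc [8] obtain $\tilde O(t\sqrt k)$ for arbitrary estimators, which is our case $r=0$. Applying [6] to the probes of Section 2.1 gives $\tilde O(t+\sqrt k\,(t/r)^2)$. Our randomized bound improves the adaptive term in both when $1\ll r\ll t^{2/3}$.

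For plain averages, the lower bound is $\tilde\Omega(\alpha^{-2}+\sqrt k/\alpha)$ [11, 12]. The gap above it is studied in [14, 15], and we make no claim to the best rate for averages. Cohen et al. [16] show that deterministic mechanisms with $n$ samples can be broken by $\tilde O(n)$ queries. Theorem 2 covers a narrower class of servers but tracks $t$ and $r$. For tracking the best average loss, the Ladder [9] uses $\tilde O(\alpha^{-3})$ samples and the Shaky Ladder [10] uses $\tilde O(\alpha^{-5/2})$.

Several of our ingredients are borrowed. Exponential weights updated only on disagreement come from [17], and counting short transcripts comes from [5, 9]. The monotonization in Section 2.1 follows the idea of [18]. Paired samples appear in [19], and Lemma 2 is an inequality of reverse hypercontractive type [20]. The new step is to combine these with equal and opposite updates between levels, so that the unknown population values cancel from the analysis.

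## 2 Proposed Cascade for Federated Learning

Let $P$ be an unknown distribution on a set $\mathcal X$, and let $X\sim P^t$. For a function $f$ on $\mathcal X^t$, write $Pf=\mathbb E f(X)$. We say that $f$ has *differences at most $\lambda$* if changing one coordinate changes $f$ by at most $\lambda$. All sets and maps are assumed measurable.

A *rule* is a map $\phi:(\mathcal X\cup\{\bot\})^t\to\{0,\dots,J-1\}$, where $J\ge2$ and $\bot$ marks a missing sample. Fix an integer $0\le r<t$ and put $R=r+1$. Let $x_{-E}$ be the tuple $x$ with the coordinates in $E$ replaced by $\bot$, and define

$$\phi^-(x)=\min_{|E|\le r}\phi(x_{-E}),\qquad \phi^+(x)=\max_{|E|\le r}\phi(x_{-E}).$$

**Definition 1** *A verdict $a$ is valid for $\phi$ if $\Pr[\phi^-(X)\le a]\ge\frac14$ and $\Pr[\phi^+(X)\ge a]\ge\frac14$.*

Suppose that with probability above $3/4$, the output of $\phi$ stays in an interval $I$ under every removal of at most $r$ samples. Then every valid verdict lies in $I$. For $r=0$, validity is the interquartile guarantee of [7].

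### 2.1 From Rules to Probes

A *probe* is a function $q:\mathcal X^t\to[0,1]$ with differences at most $1/R$. Fix a rule $\phi$ and a threshold $a$. Call a set $E$ with $|E|\le r$ *safe for $x$* if $\phi(x_{-E'})\le a$ for every $E'\supseteq E$ with $|E'|\le r$. Let $d(x)$ be the smallest size of a safe set, or $R$ if there is none. Define

$$q_{\phi,a}(x)=1-d(x)/R .$$

Lemma 1 in the Supplementary Material shows that this is a probe and that

$$\mathbf 1[\phi^+\le a]\ \le\ q_{\phi,a}\ \le\ \mathbf 1[\phi^-\le a]. \tag{1}$$

Suppose we estimate $Pq_{\phi,a}$ within $1/4$ and report the bit $1$ exactly when the estimate is at least $1/2$. By (1),

$$\text{bit }1\ \Rightarrow\ \Pr[\phi^-(X)\le a]\ge\tfrac14,\qquad \text{bit }0\ \Rightarrow\ \Pr[\phi^+(X)\ge a+1]\ge\tfrac14. \tag{2}$$

Binary search over $a$ thus finds a valid verdict with at most $b=\lceil\log_2J\rceil$ probes.

### 2.2 Weighted Hybrids

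A *pair* $Z=(X,X')$ consists of two independent draws from $P^t$. For $\omega\in\{0,1\}^t$, the *hybrid* $Z_\omega$ takes coordinate $i$ from $X$ if $\omega_i=0$, and from $X'$ otherwise.

A cascade has $L$ levels. Level $j$ holds $m$ independent pairs and a function $f_j$ on $\mathcal X^t$, which is initially zero. Its estimate of a probe $q$ is

$$e_j(q)=\frac1m\sum_{Z\text{ in level }j}\ \frac{\sum_\omega q(Z_\omega)\,e^{f_j(Z_\omega)}}{\sum_\omega e^{f_j(Z_\omega)}} .$$

Adversaries can bias the samples in a pair. However, the pair has $2^t$ hybrids, and biasing all of them takes much more information. The weights $e^{f_j}$ move the estimate toward hybrids that are still representative.

### 2.3 The Cascade

For at most $Q$ probes and a failure parameter $\delta\le1/2$, set

$$L=\lceil\log_2R\rceil+3,\qquad \theta=\frac1{8L},\qquad \ell=\ln\frac{8L(Q+R+1)}{\delta},\qquad m=\Big\lceil\frac{80\,\ell}{\theta^2}\Big\rceil .$$

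The cascade uses $2tmL=O(tL^3\ell)$ samples.

---

**Algorithm 1** Cascade

**Initialize** $f_1=\dots=f_L=0$ and $W=0$.

**On receiving a probe $q$:**

1. Compute $e_1(q),\dots,e_L(q)$. Call an edge $j<L$ *violated* if $|e_{j+1}(q)-e_j(q)|>\theta$.
2. If $W\le R$ and some edge is violated, take the lowest such $j$ and put $s=\operatorname{sign}(e_{j+1}(q)-e_j(q))$. Perform the *transfer*
$$f_j\leftarrow f_j+s\theta q,\qquad f_{j+1}\leftarrow f_{j+1}-\tfrac12 s\theta q,\qquad W\leftarrow W+2^{j-1},$$
and go to line 1.
3. Otherwise return $e_1(q)$.

---

The returned value is computed from level 1. Higher levels influence it only through transfers, and we will show that edge $j$ makes at most $R/2^{j-1}$ of them. The top level is then never involved in a transfer, so it stays accurate.

The algorithm is *black-box*: it evaluates rules only on tuples formed from its own samples and $\bot$.

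## 3 Sample Complexity and Convergence Analysis

**Assumption 1** *The server holds $n$ i.i.d. samples from $P$. Rules, or the models that determine them, are chosen adaptively by an adversary. The adversary may know $P$ and the algorithm, and it sees all earlier decisions. It does not see the samples or the server's private coins.*

All proofs are in the Supplementary Material.

**Theorem 1** *Suppose Assumption 1 holds, let $0<\beta\le1/2$, and put $\Gamma=\log^3(2R)\log(2Rkb/\beta)$. Each of the following black-box servers returns valid verdicts for all of $k$ arbitrary rules with probability at least $1-\beta$:*

*(a) a deterministic server with $n=O\big(t\,(1+kb/R)\,\Gamma\big)$;*

*(b) a server with private coins and $n=O\big(t\,(1+\sqrt{kb/R})\,\Gamma\big)$.*

Neither bound depends on $\mathcal X$ or on the complexity of the rules. Part (a) does not follow from a union bound over transcripts. For example, the mean of $t$ fair bits tolerates $\sqrt t$ removals at accuracy $O(t^{-1/2})$, yet it misses that accuracy with constant probability.

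Part (a) is the relevant bound when the adversary knows all of the server's coins. For black-box servers it cannot be improved beyond logarithms.

**Theorem 2** *Let $16R\le t$ and $J=2$. Suppose a deterministic black-box server returns $k$ valid verdicts with probability greater than $11/12$, for every $P$ and every adversary allowed by Assumption 1. Then*

$$n\ge t-r\qquad\text{and}\qquad n\ln(13n^2)\ge\frac{tk}{136\,R}.$$

We next specialize to *scores*, meaning maps $s:\mathcal X^t\to[0,1]$ with differences at most $1/t$. After rescaling by a constant, scores include binned calibration error, pairwise ranking loss, and the norm of an average of clipped gradients. They also include the least empirical bounded loss over any family of fine-tuned models. For $0<\alpha\le1$, let $t_\alpha$ be the least multiple of $t$ that is at least $50/\alpha^2$.

**Corollary 1** *Under Assumption 1, the means $Ps$ of $k$ adaptively chosen scores can all be estimated within $\alpha$, with probability at least $1-\beta$, from*

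$$\tilde O\big(t_\alpha+\sqrt{k\,t_\alpha/\alpha}\big)$$

*samples with private coins, or from $\tilde O(t_\alpha+k/\alpha)$ samples deterministically. For $t\le\alpha^{-2}$, the first bound is $\tilde O(\alpha^{-2}+\sqrt k/\alpha^{3/2})$.*

For $t\le\alpha^{-2}$ and $k\le1/\alpha$, this matches the cost of one nonadaptive mean up to logarithms. For larger $k$, it exceeds the known lower bound by a factor of up to $\alpha^{-1/2}$.

We now return to training. Each model $\mathbf w$ has a score $s_{\mathbf w}$, and the objective is $F(\mathbf w)=Ps_{\mathbf w}$, with infimum $F^*$. The server processes at most $K$ models, starting with $\mathbf w_0$. These may include its own aggregates, provided they depend on its data only through earlier decisions. Let $\mathbf w_i$ be the global model at round $i$.

**Assumption 2** *There are $\nu\in[0,1)$, $\rho\ge0$ and an integer $\tau\ge1$ with the following property. For each round $i$, some benign model $\mathbf w_i'$ is processed before $\mathbf w_{i+\tau}$ is fixed, and*

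$$\mathbb E[F(\mathbf w_i')-F^*]\le\nu\,\mathbb E[F(\mathbf w_i)-F^*]+\rho .$$

This has the form of the local progress inequality in [1, Lemma 1]. It requires one timely benign device per round and does not restrict the others.

**Theorem 3** *Under Assumption 1, there is a deterministic server with $n=O\big(t_\alpha\log^3(t_\alpha)\log(Kt_\alpha/\beta)\big)$ such that, with probability at least $1-\beta$, after each model is processed,*

$$F(\text{global model})\le\min_{\mathbf w\text{ processed so far}}F(\mathbf w)+\alpha. \tag{3}$$

*If Assumption 2 also holds, then for every round $T\ge\tau$,*

$$\mathbb E[F(\mathbf w_T)-F^*]\le\nu^{\lfloor T/\tau\rfloor}\,[F(\mathbf w_0)-F^*]+\frac{\rho+\alpha+\beta}{1-\nu}. \tag{4}$$

In (4), delay affects only the speed of convergence. The adversaries affect only the sample size, through $\log K$. For $t\le\alpha^{-2}$, the sample size is $\tilde O(\alpha^{-2})$. This is optimal up to logarithms, since choosing the better of two fixed models within $\alpha$ already takes $\Omega(\alpha^{-2})$ samples.

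## 4 Conclusion

A validation rule that tolerates $r$ missing samples can be reused about $r$ times at polylogarithmic cost. For deterministic black-box servers and $16(r+1)\le t$, the exchange rate is tight up to logarithms. For bounded-difference scores, a dataset slightly larger than one validation set lasts for the whole of training.

Three questions remain open. The first is the optimal rate with private coins. The second is whether the sum over $2^t$ hybrids can be avoided. The third is what remains possible when the server's data are biased or partly known to the adversary.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Additional Notation for the Proof

For a pair $Z$ and a bounded function $f$, define

$$\Lambda_Z(f)=\ln\Big(2^{-t}\sum_\omega e^{f(Z_\omega)}\Big),\qquad \psi_j(f)=\frac1m\sum_{Z\text{ in level }j}\Lambda_Z(f).$$

Let $D_j$ be the data of level $j$. A *step* of Algorithm 1 is a transfer or a return. A transfer on edge $j$ *touches* levels $j$ and $j+1$. Let $u_j$ be the number of transfers so far that have touched level $j$.

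Every transfer requires $W\le R$ and increases $W$ by at least one. So there are at most $R+1$ transfers and at most $Q+R+1$ steps. Each $f_j$ therefore always has differences at most $\theta(R+1)/R\le1$.

### A.2 Key Lemmas and Proofs

**Lemma 1** *The function $q_{\phi,a}$ is a probe and satisfies (1).*

*Proof of Lemma 1.* Let $x$ and $x'$ differ only in coordinate $i$. We show that $d(x')\le d(x)+1$. This is immediate if $d(x)\ge r$. Otherwise let $E$ be a smallest safe set for $x$. Then $E\cup\{i\}$ is safe for $x'$, because $x_{-E'}=x'_{-E'}$ whenever $i\in E'$. By symmetry, $q_{\phi,a}$ has differences at most $1/R$.

If $\phi^+(x)\le a$, the empty set is safe, so $q_{\phi,a}(x)=1$. If $q_{\phi,a}(x)>0$, some set $E$ is safe, so $\phi^-(x)\le\phi(x_{-E})\le a$. ∎

The next lemma shows that $\Lambda_Z(f)$ is unlikely to fall far below $Pf$. The bound does not depend on $t$, although the variance of $f$ may be of order $t$.

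**Lemma 2** *If $f$ has differences at most $1$, then*

$$\mathbb E\exp\big(-\tfrac1{10}(\Lambda_Z(f)-Pf)\big)\le1 .$$

*Consequently, $\Pr[\psi_j(f)<Pf-10y/m]\le e^{-y}$ for every fixed such $f$ and every $y\ge0$.*

*Proof of Lemma 2.* First let $t=1$. Put $A=f(X)-Pf$, $A'=f(X')-Pf$ and $v=\mathbb EA^2$. Then $|A|$, $|A'|$ and $|A-A'|$ are all at most $1$, and

$$Y:=\Lambda_Z(f)-Pf=\frac{A+A'}2+\ln\cosh\frac{A-A'}2 .$$

Since $\ln\cosh y\ge\frac25y^2$ for $|y|\le\frac12$, we have $\mathbb EY\ge\frac1{10}\mathbb E(A-A')^2=v/5$. Since $Y$ lies between $A$ and $A'$, we also have $|Y|\le1$ and $\mathbb EY^2\le2v$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\mathbb Ee^{-Y/10}\le1-\frac v{50}+\frac{2v}{100}=1 .$$

For $t>1$, let $Z^\circ$ consist of coordinates $2,\dots,t$ of the pair, and put $g(x)=\Lambda_{Z^\circ}(f(x,\cdot))$. Given $Z^\circ$, the function $g$ has differences at most $1$, and

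$$\Lambda_Z(f)=\ln\frac{e^{g(X_1)}+e^{g(X_1')}}2 .$$

The case $t=1$ and the convexity of $\Lambda_{Z^\circ}$ give

$$\mathbb E\big[e^{-\Lambda_Z(f)/10}\mid Z^\circ\big]\le e^{-\mathbb E_{x\sim P}\,g(x)/10}\le e^{-\Lambda_{Z^\circ}(\bar f)/10},$$

where $\bar f=\mathbb E_{x\sim P}f(x,\cdot)$. This function has differences at most $1$ and the same mean as $f$, so induction on $t$ proves the first claim. The second follows from independence of the $m$ pairs and Markov's inequality. ∎

**Lemma 3** *Let a cascade interact with an environment whose own randomness is independent of the cascade's data. The environment sees only the returned values and sends probes $\mathbf q=(q_1,\dots,q_Q)$. Put $B=3\ell R$, and suppose that for every set $\mathcal E$,*

$$\Pr[(D_1,\mathbf q)\in\mathcal E]\le e^B\sup_{\mathbf q'}\Pr[(D_1,\mathbf q')\in\mathcal E]+\delta, \tag{5}$$

*where the supremum is over fixed sequences of probes. Then, with probability at least $1-3\delta$, the value returned for $q_i$ is within $1/8$ of $Pq_i$ for every $i$.*

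*Proof of Lemma 3.* We first establish three events of high probability and then use them to bound $W$.

*Levels $j\ge2$.* Condition on the environment's randomness and on the data of all levels other than $j$. The *record* of level $j$ lists the step number, edge and sign of each transfer that has touched it.

The record determines the run up to its last entry. At a listed step, the record specifies the transfer. At an unlisted step, the algorithm acts on the lowest violated edge not touching level $j$, or returns if there is none or if $W>R$. Neither this choice nor the returned value $e_1(q)$ uses $D_j$. Hence each possible record determines one function $f_j$ that does not depend on $D_j$.

There are at most $(4(Q+R+1))^u$ records with $u$ entries, and

$$\sum_{u\ge1}\big(4(Q+R+1)\big)^ue^{-u\ell}=\sum_{u\ge1}\Big(\frac{\delta}{2L}\Big)^u\le\frac\delta L .$$

Apply Lemma 2 with $y=u\ell$ to each record. With probability at least $1-\delta/L$, at all times,

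$$\psi_j(f_j)\ge Pf_j-\frac{10\,u_j\ell}{m}. \tag{6}$$

When $u_j=0$, both sides are zero.

*Level 1.* The function $f_1$ equals $\theta$ times a sum of $u_1\le R+1$ signed probes. A fixed probe sequence gives at most $(2Q)^u$ such sums with $u$ terms. Apply Lemma 2 with $y=u\ell+B$ to each of them. The total failure probability is at most $e^{-B}\delta/L$. By (5), in the actual interaction, with probability at least $1-\delta/L-\delta$, at all times,

$$\psi_1(f_1)\ge Pf_1-\frac{10\,(u_1\ell+B)}{m}. \tag{7}$$

*The top level.* Consider the run in which edge $L-1$ is ignored. Its probes are independent of $D_L$. For $f_L=0$ and a fixed probe $q$, the estimate $e_L(q)$ averages $m$ i.i.d. variables in $[0,1]$ with mean $Pq$. By Hoeffding's inequality, all probes of this run satisfy

$$|e_L(q)-Pq|\le\theta, \tag{8}$$

except with probability $2Qe^{-2m\theta^2}\le\delta$.

Together, (6), (7) and (8) hold with probability at least $1-3\delta$. Assume that they hold.

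*Bounding $W$.* Define the potential $\Psi=\sum_j2^{j-1}\psi_j(f_j)$, which is initially zero. Hoeffding's lemma, applied to the weighted hybrids of each pair, gives

$$\psi_j(f_j+\eta q)\le\psi_j(f_j)+\eta\,e_j(q)+\eta^2/8\qquad\text{for all real }\eta .$$

A transfer on edge $j$ therefore changes $\Psi$ by at most

$$2^{j-1}\Big(s\theta e_j(q)+\frac{\theta^2}8\Big)+2^j\Big(-\frac{s\theta}2e_{j+1}(q)+\frac{\theta^2}{32}\Big)\le-\frac34\,\theta^2\,2^{j-1}.$$

Thus $\Psi\le-\frac34\theta^2W$ at all times.

Each transfer also preserves the two identities

$$\sum_j2^{j-1}f_j\equiv0,\qquad \sum_j2^{j-1}u_j=3W .$$

Multiply (6) and (7) by $2^{j-1}$ and sum over the levels. The first identity cancels the population terms, leaving

$$\Psi\ge-\frac{10}m(3W\ell+B)\ge-\frac38\theta^2W-\frac{\theta^2B}{8\ell}.$$

Comparing the two bounds on $\Psi$ gives $W\le B/(3\ell)=R$ at all times.

*Accuracy.* A transfer on edge $L-1$ would add $2^{L-2}>R$ to $W$, so none occurs. The actual run is therefore the run considered in (8). Since $W\le R$, a value is returned only when no edge is violated. At that moment,

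$$|e_1(q)-Pq|\le(L-1)\theta+\theta=\tfrac18 . \qquad∎$$

An interaction with fewer than $Q$ probes can be padded with constant probes, which cause no transfers.

**Lemma 4** *Condition (5) holds if $\mathbf q$ is determined by the environment's randomness together with a message from a fixed set of size at most $e^B$.*

*Proof of Lemma 4.* For each fixed message, the resulting probe sequence is independent of $D_1$. Take a union bound over the messages. ∎

### A.3 Proof of Theorem 1

By (2), it suffices to answer $kb$ adaptive probes within $1/4$.

*Part (a).* Use $c=\lceil kb/R\rceil$ cascades on disjoint data, each with $Q=R$ and $\delta=\beta/(3c)$. Each cascade answers $R$ consecutive probes, and the server uses only the bits $\mathbf 1[e_1(q)\ge\frac12]$.

For a given cascade, regard the data of the earlier cascades as part of the environment's randomness. Its probes are then determined by that randomness and $R$ bits. Since $2^R\le e^B$, Lemmas 3 and 4 apply. The total failure probability is at most $3c\delta=\beta$. The number of samples is $O(ctL^3\ell)$, which gives the stated bound.

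*Part (b).* Put

$$Q=kb,\qquad c=\big\lceil8\sqrt{Q/R}\,\big\rceil,\qquad \delta=\frac{\beta}{4c},\qquad \sigma^2=\frac1{128\,\ell}.$$

Send every probe to $c$ cascades on disjoint data. Answer the $i$-th probe by $y_i$, the average of their returned values plus independent noise $\xi_i\sim N(0,\sigma^2)$.

Fix one cascade. Its environment consists of the adversary, the noise and the other cascades. To verify (5), define a reference process in which this cascade's contribution $h_i\in[0,1/c]$ is omitted from each $y_i$. In the reference process, the probes are independent of this cascade's data.

Condition on all data and on the adversary's coins. Then $h_i$ is a function of $y_1,\dots,y_{i-1}$. The density of the actual law of $(y_1,\dots,y_Q)$ with respect to the reference law is

$$H=\prod_{i=1}^Q\exp\Big(\frac{2h_i\xi_i+h_i^2}{2\sigma^2}\Big).$$

Under the actual law, the $i$-th factor has conditional mean $e^{h_i^2/\sigma^2}$ given the past. Hence

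$$\mathbb EH\le e^{Q/(c\sigma)^2}\le e^{2\ell R}.$$

Since $\ln(1/\delta)\le\ell R$, Markov's inequality gives $\Pr[H>e^B]\le\delta$. So any event has actual probability at most $e^B$ times its reference probability, plus $\delta$. Averaging over the data and coins proves (5).

By Lemma 3, all cascades are accurate within $1/8$, except with probability $3c\delta$. Every $|\xi_i|$ is at most $1/8$, except with probability $2Qe^{-\ell}\le\delta$. Thus every $y_i$ is accurate within $1/4$ with probability at least $1-\beta$. The number of samples is again $O(ctL^3\ell)$. ∎

## B Proof of Theorem 2

*The bound $n\ge t-r$.* Let $P$ be uniform on a set so large that $t$ draws are distinct with probability above $3/4$. For $a\in\{0,1\}$, let $\phi_a$ output $a$ if its input has at least $t-r$ distinct entries other than $\bot$, and $0$ otherwise. The only valid verdict for $\phi_a$ is $a$.

If $n<t-r$, both rules vanish on every tuple that the server can form. The server then errs on one of them with probability at least $1/2$. So $n\ge t-r\ge t/2$.

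*The hard distribution.* Put $p=16R/t$, $N=\lceil2np\rceil$ and $U=6N$. Since $n\ge t/2$ and $p\le1$, we have $N\le34nR/t$ and $N\le2n$. Let $P$ give mass $1-p$ to $0$ and mass $p/U$ to each of $1,\dots,U$.

For $A\subseteq\{1,\dots,U\}$, let $\phi_A$ output $1$ exactly when its input has an entry in $A$. For $A=\emptyset$, the only valid verdict is $0$.

For $|A|\ge U/2$, the number of entries of $X$ in $A$ is binomial with mean at least $8R$. By Chebyshev's inequality, it is at most $r$ with probability at most $8/49<1/4$. The only valid verdict is then $1$.

*The attack.* Let $S$ be the server's sample, and let $\mathcal G$ be the event that $S$ has at most $N$ nonzero entries. By Markov's inequality, $\Pr[\mathcal G]\ge1/2$. At most $(nU+1)^N$ samples belong to $\mathcal G$.

Before choosing each rule, the adversary computes the law $\pi$ of $S$ given $\mathcal G$ and the earlier verdicts. Call $u\in\{1,\dots,U\}$ *light* if $\pi(u\in S)<1/3$. At most $3N=U/2$ elements are not light.

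Add the light elements one at a time to form a chain $\emptyset=A_0\subset\dots\subset A_M$, with $|A_M|\ge U/2$. Let $\pi_i$ be the probability under $\pi$ that the server would answer $1$ to $\phi_{A_i}$. Adding $u$ cannot change the answer of a black-box server unless $u\in S$. Hence $|\pi_{i+1}-\pi_i|<1/3$. There are two cases.

1. If $\pi_0\ge1/3$ or $\pi_M\le2/3$, the adversary submits the corresponding rule. The verdict is invalid with conditional probability at least $1/3$.
2. Otherwise some $\pi_i$ lies in $[1/3,2/3]$, and the adversary submits $\phi_{A_i}$. Whichever verdict is returned, the probability of the set of consistent samples is multiplied by at most $2/3$.

If the second case occurs $k$ times on a sample $S\in\mathcal G$, then $S$ has probability at most $(2/3)^k$ given $\mathcal G$. All such samples together have conditional probability at most $(nU+1)^N(2/3)^k$.

Suppose $k\ge3N\ln(nU+1)+2$. Then this probability is at most $1/2$, and the server errs with probability at least $\frac12\cdot\frac12\cdot\frac13=\frac1{12}$. This contradicts the hypothesis. Using $nU+1\le13n^2$, we conclude that

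$$k<3N\ln(nU+1)+2\le4N\ln(13n^2)\le136\,\frac{nR}{t}\ln(13n^2). \qquad∎$$

## C Proofs of Corollary 1 and Theorem 3

### C.1 Scores as Rules

Put $\gamma=\alpha/5$ and $r=\lfloor\gamma t_\alpha\rfloor$. Then $t_\alpha\ge2/\gamma^2$ and $R>\gamma t_\alpha\ge2/\gamma$.

Given a score $s$, average it over $t_\alpha/t$ disjoint blocks. The result $\bar s$ has $t_\alpha$ inputs, mean $Ps$, and differences at most $1/t_\alpha$. Its variance is at most $1/(4t_\alpha)$ by the Efron–Stein inequality. So $|\bar s-Ps|\le\gamma$ with probability at least $7/8$.

Define a rule $\phi$ by filling missing entries with a fixed point of $\mathcal X$ and returning $\lceil\bar s/\gamma\rceil$. Here $J=\lceil1/\gamma\rceil+1$. Filling $r$ entries changes $\bar s$ by at most $\gamma$. Thus, with probability at least $7/8$,

$$Ps-2\gamma\ \le\ \gamma\phi^-\ \le\ \gamma\phi^+\ \le\ Ps+3\gamma. \tag{9}$$

### C.2 Proof of Corollary 1

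By (9) and Definition 1, every valid verdict $a$ satisfies $|\gamma a-Ps|\le3\gamma\le\alpha$. Apply Theorem 1 to rules with $t_\alpha$ inputs and $R>\alpha t_\alpha/5$. ∎

### C.3 Proof of Theorem 3

Let $\phi_{\mathbf w}$ be the rule built from $s_{\mathbf w}$ in Section C.1. The server runs one cascade with $Q=K+R$ and $\delta=\beta/3$. It keeps a counter $v$, initially $J-1$, and starts with the global model $\mathbf w_0$.

It processes a model $\mathbf w$ as follows. While $v>0$ and the probe $q_{\phi_{\mathbf w},v-1}$ gives the bit $1$, it decreases $v$ by one and makes $\mathbf w$ the global model.

At most $J-1\le R$ bits equal $1$, and each model produces at most one bit $0$. So there are at most $Q$ probes. The bit sequence is determined by the positions of its ones, which leaves at most $(Q+1)^R\le e^B$ possibilities. By Lemmas 3 and 4, the implications (2) hold for every probe with probability at least $1-\beta$. The sample size is $O(t_\alpha L^3\ell)$, as claimed.

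On this event, (2) and (9) give two facts.

- The global model always satisfies $F\le\gamma v+2\gamma$. This holds initially because $\gamma(J-1)\ge1$, and each bit $1$ restores it.
- When the loop for $\mathbf w$ ends, $\gamma v\le F(\mathbf w)+3\gamma$. This follows from the bit $0$, or from $v=0$.

Since $v$ never increases, these facts give (3) with error $5\gamma=\alpha$.

For (4), put $\Delta_i=\mathbb E[F(\mathbf w_i)-F^*]$. Since $F$ takes values in $[0,1]$, the failure event contributes at most $\beta$ in expectation. By (3) and Assumption 2, every $i'\ge i+\tau$ satisfies

$$\Delta_{i'}\le\mathbb E[F(\mathbf w_i')-F^*]+\alpha+\beta\le\nu\Delta_i+\rho+\alpha+\beta .$$

Apply this along the rounds $0,\tau,\dots,(\lfloor T/\tau\rfloor-1)\tau,T$ and sum the geometric series. ∎
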